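# Constrained Monotonic Neural Networks of Doubly Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with non-negative weights that uses a convex activation function together with its point reflection is monotone by construction, and it can approximate every continuous monotone function. For accuracy $\varepsilon$ in $k$ variables, the known constructions use about $\varepsilon^{-k}$ neurons, or $(\log 1/\varepsilon)^{k-1}$ if each neuron may have its own activation function. We construct one smooth convex activation function, of the kind allowed in the universal approximation theorem of Runje and Shankaranarayana, for which the cost is doubly logarithmic on Lipschitz targets that increase at a positive rate in every variable. For smooth targets, three hidden layers and $O(\log\log 1/\varepsilon)$ neurons suffice. Without smoothness, $O((\log\log 1/\varepsilon)^{k-1})$ neurons suffice, uniformly over all targets whose slopes lie between two positive constants.

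**Keywords:** monotonicity · universal approximation · network size

## 1 Introduction

Models that price a house or assess a loan are often required to respond monotonically to their inputs. The simplest way to guarantee this is to fix the signs of the weights [1]. Such a network cannot subtract, and most efficient approximation schemes rely on subtraction. It is therefore natural to ask how many neurons the guarantee costs.

Existing results on the expressive power of these networks are of two types:

1. **Universality at small depth.** Runje and Shankaranarayana [12] start from a convex, non-decreasing activation function that vanishes at zero and is bounded below. They prove that $k$ hidden layers approximate every continuous monotone function of $k$ variables. Three hidden layers are now known to suffice [9, 13]. For threshold units and Lipschitz targets, the construction has $O(\varepsilon^{-k})$ neurons [9].
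2. **Small size with arbitrary activation functions.** If each neuron may apply any non-decreasing function, a construction of Hrubeš and Pudlák [5] reduces the size to $O((\log 1/\varepsilon)^{k-1})$.

We obtain a further exponential reduction, with a single activation function from the class of [12], for targets whose slopes are bounded away from zero. A positive slope leaves room for small corrections of either sign, and we use this room to multiply the number of correct digits at each step.

Our contributions are as follows:

1. A $C^{2k+1}$ function $f$ with positive partial derivatives is approximated with **three hidden layers** and $N_0(f)+C_k\log\log(1/\varepsilon)$ neurons (Theorem 4).
2. Every function with slopes in $[1/\kappa,1]$ is approximated with $O_{k,\kappa}((\log\log 1/\varepsilon)^{k-1})$ neurons (Theorem 11). The dependence on $\kappa$ is explicit, and the bound of [5] for all monotone Lipschitz functions is a special case (Corollary 12).
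3. A $C^{1,\alpha}$ function $f$ with positive partial derivatives is approximated with $N_0(f)+O(k^3\alpha^{-1}\log\log(1/\varepsilon))$ neurons (Theorem 13).

## 2 Related work

### 2.1 Activation functions

Kolmogorov [6] represented continuous functions by sums and univariate functions, using sums to encode the cells of a grid. Maiorov and Pinkus [8] deduced that unconstrained networks of fixed size are universal for a specially built activation function. The outer functions in Kolmogorov's theorem are not monotone, so this argument does not apply to constrained networks. We borrow the cell codes from [6], and from [8] the idea of storing a dense family of functions in one activation function.

### 2.2 Monotone real circuits

Hrubeš and Pudlák [5] simulate monotone gates with $k$ inputs by additions and unary monotone gates. On a grid of side $n$, their method uses $O((\log n)^{k-1})$ gates. This is the closest earlier work. Our lexicographic encodings and the merging step of Lemma 6 follow their approach.

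Lemma 8 uses an approximate version of Berkowitz's observation [2] that negation can be computed monotonically on a slice; see also [11]. It also uses a covering by $k+1$ shifted grids, as in [10]. Our square-root recursion resembles that of van Emde Boas [4].

### 2.3 Universal approximation property

Daniels and Velikova [3] proved universality for sigmoid networks with positive weights and $k$ hidden layers. The theorem of [12] transfers this result to activation functions derived from a convex one. Mikulincer and Reichman [9] reduced the depth to three hidden layers for threshold units. Sartor, Sinigaglia and Susto [13] did the same for activation functions that saturate on alternating sides. Lemma 2 combines their construction with a standard mollification argument, as in [7].

## 3 Constrained neural networks

Throughout, $k\ge2$, $Q=[0,1]^k$, $\ell(x)=x_1+\dots+x_k$ and $0<\varepsilon\le1/4$. *Monotone* means non-decreasing in every variable. Decreasing variables are handled by a change of sign. We write $\log$ for the binary logarithm, $\|\cdot\|$ for the supremum norm on $Q$, and $C_k$ for constants depending only on $k$. All proofs are in Appendix A.

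**Definition 1 (Constrained network).** Let $\breve\rho$ be convex and non-decreasing, and let $\hat\rho(x)=-\breve\rho(-x)$. Each neuron of a *constrained network* applies $\breve\rho$ or $\hat\rho$ to a bias plus a non-negative linear combination of the inputs and earlier neurons. The output is another such combination with a bias. The network has *$L$ hidden layers* if each of its $L$ layers reads only the preceding one and the output reads only the last.

### 3.1 The activation function

Enumerate as $q_1,q_2,\dots$ the polynomials with rational coefficients that are positive on $[0,1]$. Fix a $C^\infty$ function $w\ge0$ that vanishes on $[0,\infty)$ and satisfies, for every $j\ge1$,
$$w(x-2j)=q_j(x)\quad(0\le x\le1),\qquad \int_{-2j+1}^{-2j+2}w\ge1 .$$
From now on, all constrained networks use
$$\breve\rho(x)=\int_0^x\exp\Big(-\int_t^0w\Big)\,dt .$$

**Lemma 1.** The function $\breve\rho$ is smooth, increasing, convex and bounded below, and $\breve\rho(x)=x$ for $x\ge0$. Let $\varphi$ be continuous and non-decreasing on a compact interval.

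- (a) If $\varphi$ is convex, it is a uniform limit of functions $a\breve\rho(bx+c)+d$ with $a,b>0$. If $\varphi$ is concave, the same holds with $\hat\rho$.
- (b) In every case, $\varphi$ is a uniform limit of functions $a\hat\rho(b\breve\rho(b'x+c')+c)+d$ with $a,b,b'>0$.

By uniform continuity, we may make these replacements inside any finite network with continuous activation functions. Its output on $Q$ then changes by as little as we wish.

### 3.2 Networks with three hidden layers

Let $\mathcal N(N)$ be the set of uniform limits on $Q$ of constrained networks with three hidden layers and at most $N$ neurons. Placing networks side by side gives $\mathcal N(N)+\mathcal N(N')\subset\mathcal N(N+N')$. By Lemma 1,
$$\psi\Big(\sum_{i=1}^k\varphi_i(x_i)\Big)\in\mathcal N(2k+1)\tag{1}$$
whenever the $\varphi_i$ are continuous and non-decreasing, and $\psi:\mathbb R\to\mathbb R$ is non-decreasing and either convex or concave.

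We first approximate the target coarsely, together with its derivatives. An *exponential network* has non-negative weights and three hidden layers with activation functions $e^u$, $-e^{-u}$ and $e^u$. If it has $N$ neurons, it lies in $\mathcal N(N)$ by Lemma 1(a).

**Lemma 2.** Every continuous monotone function $F$ on a closed cube is a uniform limit of exponential networks. If the cube contains $Q$ in its interior and $F$ is $C^s$, then $F$ is also a limit of exponential networks in $C^s(Q)$.

We then correct the error by splines. Put $s=2k+1$. Let $V_n$ consist of the continuous functions on $Q$ that are polynomials of degree at most $s$ in each variable on every cell of the grid of mesh $1/n$. Once a linear term is added, a spline of any sign costs a bounded number of neurons, however fine the grid.

**Lemma 3.** There are constants $A_k$ and $C_k$ such that, for all $n\ge2$ and $v\in V_n$,
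$$v+A_kn^{2k}\|v\|\,\ell\in\mathcal N(C_k).$$

**Theorem 4.** Let $f$ be $C^{2k+1}$ on a neighbourhood of $Q$, with all first partial derivatives positive on $Q$. There is a number $N_0(f)$ such that, for every $\varepsilon$, some constrained network with three hidden layers and at most
$$N_0(f)+C_k\log\log(1/\varepsilon)$$
neurons approximates $f$ within $\varepsilon$ on $Q$.

### 3.3 Building deep networks by composition

For targets that are only Lipschitz, the linear terms in Lemma 3 are too large. We work instead with exact computations on a finite set $\Omega\subset\mathbb R^k$.

**Definition 2 (Program).** A *signal* is a real function on $\Omega$. A *gate* applies a non-decreasing function to the sum of a non-empty set of earlier signals. A *program* is a sequence of gates applied to given input signals. Its *wiring* records which signals each gate sums, and its *size* is the number of gates.

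One gate turns $u$ into $v$ exactly when $u(x)\le u(y)$ implies $v(x)\le v(y)$.

We write $\langle u,v\rangle$ for any signal that orders $\Omega$ as the pairs $(u(x),v(x))$ are ordered lexicographically, with the same ties. For large $M$, the signal $Mu+v$ is one choice, and one gate converts any choice into any other. If $u$ and $u'$ have the same level sets, then $\langle u',\langle u,v\rangle\rangle$ is a choice of $\langle u',v\rangle$. In general, no gate recovers $v$ from $\langle u,v\rangle$.

**Lemma 5.**

- (a) The maximum or minimum of two signals costs three gates.
- (b) Suppose that a wiring of size $N$ with inputs $w_1,\dots,w_m$ can be programmed, for each value $t$ of a signal $u$, to output $v$ on $\{u=t\}$. Then $N+m+1$ gates compute $\langle u,v\rangle$ from $u,w_1,\dots,w_m$.

A *grid partition* is a product of partitions of the axes into intervals. Its *code* is $c(x)=\sum_iR^iJ_i(x_i)$. Here $J_i$ numbers the intervals on axis $i$ in increasing order, and $R$ is large enough that different cells meeting $\Omega$ have different codes. Computing a code from the coordinates costs $k+1$ gates.

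**Definition 3 (Grid functions).** For integers $n,\kappa\ge2$, let $\mathcal C_k(n,\kappa)$ be the set of functions $f:\{0,\dots,n-1\}^k\to\mathbb Z$ with
$$1\le f(x+e_i)-f(x)\le\kappa$$
whenever both points lie in the grid. Let $T_k(n,\kappa)$ be the least size of a single wiring that can be programmed to compute each member of $\mathcal C_k(n,\kappa)$ from the coordinates. We also allow $k=1$, where $T_1=1$.

In the next two lemmas, the coordinates are available as signals and the wiring does not depend on $f$.

**Lemma 6 (Merging).** Let $f\in\mathcal C_k(n,\kappa)$. Let $c$ and $c'$ be codes of grid partitions, the second obtained from the first by merging disjoint pairs of adjacent intervals on one axis. Then $T_{k-1}(n,\kappa)+O(k)$ gates compute $\langle c',f\rangle$ from $\langle c,f\rangle$.

Merging alone takes about $\log n$ rounds on each axis. Our saving comes from the next lemma, in which the same gates solve a coarse problem and all the fine problems at once.

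**Lemma 7 (Sharing).** Let $f\in\mathcal C_k(B^2,\kappa)$. Write $x=BX+\xi$ with $X,\xi\in\{0,\dots,B-1\}^k$, and let $c$ be the code of the partition according to $X$. Then $T_k(B,\kappa)+O(k)$ gates compute both $F(X)=\lfloor f(BX)/B\rfloor$ and $\langle c,f\rangle$.

It remains to remove the code. On a thin band of values of $f$, each coordinate is approximately a decreasing function of the others. This lets us subtract the code using only non-decreasing gates.

**Lemma 8 (Gluing).** Let $f:\Omega\to\mathbb R$, $D,E>0$ and $0\le\eta\le E$. For $q=0,\dots,k$, let $c_q$ be the code formed on every axis from
$$J^{(q)}(z)=\Big\lfloor\frac{z+qD}{(k+1)D}\Big\rfloor .$$
Suppose that we have:

- (i) a signal $\bar f$ with $|\bar f-f|\le E$;
- (ii) signals $\langle c_q,f_q\rangle$ with $|f_q-f|\le\eta$;
- (iii) a wiring of size $N$, reading $k$ available signals, that can be programmed for each $t\in\mathbb R$ to produce $-y_1,\dots,-y_k$, where $x_i\le y_i\le x_i+D$ on $\{t\le f\le t+10E\}$.

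Then $O(N+k^2)$ further gates compute $f$ within $2\eta$. Their wiring depends only on $k$ and the wiring in (iii).

**Theorem 9.** If $j\ge0$ is an integer and $n\le\kappa^{2^j}$, then
$$T_k(n,\kappa)\le C_k\big((j+1)\log\kappa\big)^{k-1}.$$

We now return to constrained networks.

**Lemma 10.** Let $f$ be monotone on $Q$, with oscillation at most $\omega$ on each cell of the grid $\Omega=\{0,1/m,\dots,1\}^k$. Suppose that a program of size $N$ computes $f$ within $\delta$ on $\Omega$ from the coordinates. Then, for every $\delta'>0$, a constrained network with $2N$ neurons approximates $f$ within $\omega+\delta+\delta'$ on $Q$.

A function has *slopes in $[a,b]$* if all its difference quotients in the coordinate directions lie in $[a,b]$.

**Theorem 11.** Let $\kappa\ge2$ be an integer. Every function on $Q$ with slopes in $[1/\kappa,1]$ is approximated within $\varepsilon$ by a constrained network with at most
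$$C_k\left(\log\kappa\cdot\log\Big(2+\frac{\log(1/\varepsilon)}{\log\kappa}\Big)\right)^{k-1}$$
neurons.

**Corollary 12.** Every function on $Q$ with slopes in $[0,1]$ is approximated within $\varepsilon$ by a constrained network with at most $C_k(\log 1/\varepsilon)^{k-1}$ neurons.

A little smoothness removes the exponent $k-1$.

**Theorem 13.** Let $f\in C^{1,\alpha}(Q)$, where $0<\alpha\le1$, have positive partial derivatives on $Q$. There is a number $N_0(f)$ such that, for every $\varepsilon$, a constrained network with at most
$$N_0(f)+Ck^3\alpha^{-1}\log\log(1/\varepsilon)$$
neurons approximates $f$ within $\varepsilon$. Here $C$ is an absolute constant.

The networks in this subsection use skip connections. By Lemma 1(a), one neuron can approximate the identity. A network with $N$ neurons can therefore be rearranged into $N$ hidden layers of width $N+k$, with an arbitrarily small additional error.

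## 4 Comparison with earlier results

The table shows the dependence on $\varepsilon$ for a fixed monotone target.

| Result | Activation | Target | Hidden layers | Neurons |
|---|---|---|---|---|
| [12] | any in their class | continuous | $k$ | no bound |
| [9] | threshold | Lipschitz | 3 | $O(\varepsilon^{-k})$ |
| From [5] | chosen per neuron | Lipschitz | growing | $O((\log 1/\varepsilon)^{k-1})$ |
| Theorem 11 | $\breve\rho,\hat\rho$ | slopes in $[1/\kappa,1]$ | growing | $O((\log\log 1/\varepsilon)^{k-1})$ |
| Theorem 13 | $\breve\rho,\hat\rho$ | $C^{1,\alpha}$, positive partials | growing | $O(\log\log 1/\varepsilon)$ |
| Theorem 4 | $\breve\rho,\hat\rho$ | $C^{2k+1}$, positive partials | 3 | $O(\log\log 1/\varepsilon)$ |

As in [8], the activation function is specially constructed and the weights are unbounded, so the results concern expressive power and not training. For targets whose slopes may vanish, we match the bound of [5] with one fixed activation function but do not improve it. We prove no lower bounds, and we leave open whether the term $\log\log(1/\varepsilon)$ in Theorems 4 and 13 can be removed.

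## Appendix A: Detailed proofs

### Proof of Lemma 1

We have $\breve\rho'>0$ and $\breve\rho''=w\breve\rho'\ge0$. Also $\breve\rho'=1$ on $[0,\infty)$, and $\breve\rho'\le e^{-j}$ on $(-\infty,-2j+1]$. These facts give the stated properties.

(a) Rescale the interval to $[0,1]$ and let $\varphi$ be convex. Replacing it by a Bernstein polynomial plus a small positive multiple of $x+x^2$, we may assume that it is a polynomial with $\varphi',\varphi''>0$ on $[0,1]$. Choose a sequence of the $q_j$ converging uniformly to $\varphi''/\varphi'$. Along this sequence,
$$\frac{\breve\rho'(x-2j)}{\breve\rho'(-2j)}=\exp\int_0^xq_j\ \longrightarrow\ \frac{\varphi'(x)}{\varphi'(0)}$$
uniformly on $[0,1]$. Integration proves the convex case, and reflection gives the concave case.

(b) We may similarly assume that $\varphi$ is a polynomial with $\varphi'>0$ on the interval. For large $\lambda$, the increasing function $\psi=e^{\lambda\varphi}$ is convex there, because $\psi''=\lambda\psi(\varphi''+\lambda\varphi'^2)$. Since $\varphi=\lambda^{-1}\ln\psi$, it suffices to apply (a) to $\psi$, and to the concave function $\lambda^{-1}\ln$ on a neighbourhood of the range of $\psi$. ∎

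### Proof of Lemma 2

Let $\Gamma$ be a uniform grid of mesh $h$ in the cube, containing its corners, and let $U\subset\Gamma$ be upward closed. Put $Z=\{z+\frac h2\mathbf 1:z\in\Gamma\setminus U\}$. A point of $\Gamma$ lies outside $U$ exactly when it lies strictly below some $z\in Z$ in every coordinate. Consider the exponential network
$$G_U(x)=\exp\Big(-\mu\sum_{z\in Z}\exp\Big(-\sum_ie^{\lambda(x_i-z_i)}\Big)\Big).$$
For $x\in\Gamma$, as $\lambda\to\infty$, the term indexed by $z$ tends to $1$ if $x$ is strictly below $z$, and to $0$ otherwise. Letting next $\mu\to\infty$ gives the indicator of $U$ on $\Gamma$.

On $\Gamma$, the function $F$ is a constant plus a non-negative combination of such indicators. So an exponential network $G$ approximates it there as well as we wish. Both $F$ and $G$ are monotone, so on each cell they lie between their values at the lowest and highest corners. Uniform continuity of $F$ gives the first claim.

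For the second claim, let $K\ge0$ be a smooth mollifier of small support, so that $F*K$ is close to $F$ in $C^s(Q)$. With $K$ fixed, $G*K$ is close to $F*K$ in $C^s(Q)$ once $G$ is uniformly close to $F$ on the larger cube. Since $G$ is smooth, $G*K$ is a limit in $C^s(Q)$ of Riemann sums $\sum_ra_rG(x-y_r)$ with $a_r\ge0$. These sums are exponential networks. ∎

### Proof of Lemma 3

**Splitting the spline.** The univariate Lagrange basis at the nodes $(m+r/s)/n$ in $[0,1]$ has the form $b_r(nx-m)$, where $0\le r<s$. The functions $b_r$ do not depend on $n$, are supported in $[-1,1]$, and have a common Lipschitz constant $\Lambda$. In particular, $|b_r|\le\Lambda$.

Expand $v$ in the tensor product basis. Its coefficients are values of $v$. Grouping terms by the indices $r_i$ and the residues of the $m_i$ modulo $3$ writes $v$ as a sum of $(3s)^k$ functions of the form
$$v_*(x)=\sum_{m\in M_1\times\dots\times M_k}a_m\prod_ib_{r_i}(nx_i-m_i),\qquad |a_m|\le\|v\|.$$
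Each $M_i$ is a residue class in $\{0,\dots,n\}$. It suffices to treat one such function.

**Inner functions.** Put $H=2k\Lambda$ and $R_i=4H(n+1)^{i-1}$. For $m\in M_i$, the intervals $I_m=\{x:|nx-m|\le1\}$ are separated by gaps of length $1/n$. Define
$$\beta_i(x)=\sum_{m\in M_i}b_{r_i}(nx-m),\qquad z_i(x)=R_im+\Lambda(nx-m)\quad(x\in I_m).$$
Extend $z_i$ linearly across the gaps, and by constants beyond the first and last intervals. Both $z_i$ and $z_i+\beta_i$ are non-decreasing, with Lipschitz constants at most $C_kn^k$. For $e\in\{0,1\}^k$, let
$$u_e(x)=\sum_i\big(z_i(x_i)+e_i\beta_i(x_i)\big).$$

**Outer function.** Fix a smooth function $\theta$, supported in $(-2H,2H)$, with $\theta(u)=u^k/k!$ on $[-H,H]$. The numbers $c(m)=\sum_iR_im_i$ are distinct multiples of $4H$. Put $\Phi(u)=\sum_ma_m\theta(u-c(m))$. We claim that
$$v_*=\sum_{e\in\{0,1\}^k}(-1)^{k-|e|}\,\Phi(u_e).\tag{2}$$
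If some $x_i$ lies in none of its intervals, then $\beta_i(x_i)=0$. The left side vanishes, and the terms on the right cancel in pairs. Otherwise $x_i\in I_{m_i}$ for every $i$, so $|u_e-c(m)|\le H$ and $\Phi(u_e)=a_m(u_e-c(m))^k/k!$. The mixed difference of $u^k/k!$ with increments $\beta_1,\dots,\beta_k$ equals $\prod_i\beta_i$. This proves (2).

**Removing the signs.** Let $\gamma=\int|\Phi''|\le C_kn^k\|v\|$. For either sign, let $P(u)$ and $P_-(u)$ be the integrals over $(-\infty,u]$ of the positive and negative parts of $\pm\Phi''$. Then
$$\pm\Phi'+\gamma=P+(\gamma-P_-).$$
Both summands are non-negative. The first is non-decreasing and the second is non-increasing. Hence $\pm\Phi(u)+\gamma u$ is the sum of a convex and a concave non-decreasing function. By (1) and (2),
$$v_*+\gamma\sum_eu_e\in\mathcal N\big(2^{k+1}(2k+1)\big).$$
If $A$ is large enough in terms of $k$, then $An^{2k}\|v\|\ell-\gamma\sum_eu_e$ is a sum of continuous non-decreasing univariate functions. It lies in $\mathcal N(2k+1)$ by (1). Adding these two functions and summing over the groups proves the lemma. ∎

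### Proof of Theorem 4

Choose $\eta>0$ so that $f-\eta\ell$ is monotone and $C^s$ on a cube containing $Q$ in its interior. Let $0<\tau\le1$, to be fixed below. By Lemma 2,
$$f=G+\eta\ell+g,$$
where $G$ is an exponential network and $\|g\|_{C^s(Q)}\le\tau$.

Let $\mathcal I_ng\in V_n$ be the Lagrange interpolant of $g$. On each cell, interpolation has norm at most $C_k$ and reproduces the Taylor polynomial of degree $s-1$. Therefore
$$\|g-\mathcal I_ng\|\le C_k\tau n^{-s}.\tag{3}$$
Put $a=1+1/(4k)$ and $n_j=2^{\lceil a^j\rceil}$. The spaces $V_{n_j}$ are nested, and $n_j\le2n_{j-1}^a$. Let $v_0=\mathcal I_{n_0}g$ and $v_j=\mathcal I_{n_j}g-\mathcal I_{n_{j-1}}g\in V_{n_j}$. By (3), for $j\ge1$,
$$n_j^{2k}\|v_j\|\le C_k\tau\,n_{j-1}^{2ka-s}=C_k\tau\,n_{j-1}^{-1/2}.$$
The numbers $\lambda_j=A_kn_j^{2k}\|v_j\|$ thus have sum at most $C_k\tau$. Fix $\tau$ so that this bound is at most $\eta$. This fixes $G$ independently of $\varepsilon$.

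For every $J$,
$$G+\eta\ell+\mathcal I_{n_J}g=G+\sum_{j=0}^J(v_j+\lambda_j\ell)+\Big(\eta-\sum_{j=0}^J\lambda_j\Big)\ell .$$
By Lemma 3 and (1), this function lies in $\mathcal N(N_0(f)+C_kJ)$. By (3), it is within $C_k2^{-sa^J}$ of $f$. This is less than $\varepsilon$ for some $J\le C_k\log\log(1/\varepsilon)$. ∎

### Proof of Lemma 5

(a) The signal $e^{\lambda u}+e^{\lambda v}$ lies between $e^{\lambda\max(u,v)}$ and twice that value. Since $\Omega$ is finite, for large $\lambda$ a strictly larger maximum gives a strictly larger sum. So the maximum is a non-decreasing function of the sum. For the minimum, use $-e^{-\lambda u}-e^{-\lambda v}$.

(b) For each signal $\sigma$ of the wiring, let $\sigma_*(x)$ be its value at $x$ in the program for $t=u(x)$. We compute $Mu+\sigma_*$ in place of $\sigma$, with one large constant $M$. Preparing the inputs takes $m+1$ gates.

A gate $g$ with $r\ge1$ summands now receives $rMu+\sum\sigma_*$, which is a choice of $\langle u,\sum\sigma_*\rangle$. The required output $Mu+g_*$ increases from one level set of $u$ to the next. Within a level set, it is non-decreasing in $\sum\sigma_*$. So one gate computes it, and the last gate gives $Mu+v$. ∎

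### Proof of Lemma 6

Suppose that the merging is on axis $i$. Let $b(x)=1$ if $x_i$ lies in the upper interval of a merged pair, and $b(x)=0$ otherwise. On each cell of $c'$, the function $b$ is non-decreasing in $x_i$, so Lemma 5(b) gives $\langle c',b\rangle$. This signal has the same level sets as $c$. With $O(k)$ gates we therefore obtain a signal $u$ that orders points by $(c',b,f)$.

Fix a cell of $c'$. Let $p(x)$ be the value of $f$ after replacing $x_i$ by the last point of the lower interval, or of the only interval if the cell is unmerged. Then $p\in\mathcal C_{k-1}(n,\kappa)$. In the cell, $p\ge f$ where $b=0$, and $p\le f$ where $b=1$.

Put $H=\max|f|$. Let $(f^+,f^-)=(f,-H)$ where $b=0$, and $(f^+,f^-)=(H,f)$ where $b=1$. In the cell, both are non-decreasing functions of $u$, and
$$f=\max\big(\min(f^+,p),\,f^-\big).$$
This formula uses the same wiring, of size $T_{k-1}(n,\kappa)+O(1)$, in every cell. Apply Lemma 5(b) with index $c'$. ∎

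### Proof of Lemma 7

The function $F$ and all the functions $f_X(\xi)=f(BX+\xi)$ lie in $\mathcal C_k(B,\kappa)$. Take a wiring of size $T_k(B,\kappa)$ for this class. For each of its signals $\sigma$, write $\sigma^0(X)$ for the value in the program for $F$, and $\sigma^X(\xi)$ for the value in the program for $f_X$. Let $S_g$ be the set of summands of a gate $g$.

**Breaking ties in the coarse program.** Process the signals in order, and set
$$\alpha_\sigma=\sigma^0+\theta_\sigma A_\sigma,\qquad
A_\sigma=\begin{cases}c&\text{if $\sigma$ is an input,}\\ \sum_{\sigma'\in S_\sigma}\alpha_{\sigma'}&\text{if $\sigma$ is a gate.}\end{cases}$$
These are functions of $X$. We can choose the numbers $\theta_\sigma>0$, as small as we wish, so that every $A_g$ is injective. Indeed, when $\sigma$ is processed, $A_\sigma$ is already injective. For each gate $g$ whose last summand is $\sigma$, and each pair $X\ne X'$, at most one value of $\theta_\sigma$ gives $A_g(X)=A_g(X')$. We avoid these finitely many values.

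Take the perturbations so small that all strict inequalities between values of each sum $\sum_{S_g}\sigma^0$ persist in $A_g$. Then $A_g(X)<A_g(X')$ implies $g^0(X)\le g^0(X')$. Consequently,
$$A_g(X)<A_g(X')\quad\Longrightarrow\quad\alpha_g(X)<\alpha_g(X').\tag{4}$$

**Adding the fine programs.** For a sufficiently small $\lambda>0$, replace each signal by
$$\tilde\sigma(x)=\alpha_\sigma(X)+\lambda\sigma^X(\xi).$$
The new inputs cost $O(k)$ gates, since $X_i+\lambda\xi_i$ is non-decreasing in $x_i$. A gate $g$ receives
$$A_g(X)+\lambda\sum_{\sigma\in S_g}\sigma^X(\xi).$$
Points with different $X$ are ordered by $A_g$, and by (4) the signal $\tilde g$ orders them in the same way. For points with the same $X$, the program for $f_X$ shows that $\tilde g$ is non-decreasing in the received sum. So one gate computes $\tilde g$.

The last gate $o$ outputs $\tilde o=\alpha_o(X)+\lambda f(x)$. For small perturbations, rounding $\tilde o$ to the nearest integer gives $F(X)$. Also $\langle c,\tilde o\rangle$ is a choice of $\langle c,f\rangle$. ∎

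### Proof of Lemma 8

**One band.** Fix $t$ and work on $\{t\le f\le t+10E\}$. From (ii) we obtain $Mc_q+f_q$ for a large $M$. The function $-Mc_q(y)$ is a sum of non-decreasing functions of the signals $-y_i$. We can therefore compute
$$W_q=f_q(x)+M\big(c_q(x)-c_q(y)\big).$$
Since $y\ge x$, we have $W_q\le f_q$.

The functions $J^{(q)}$ jump only at multiples of $D$, and no two of them jump at the same point. Each interval $(x_i,y_i]$ contains at most one multiple of $D$. There are $k$ coordinates and $k+1$ values of $q$, so some $q$ has $c_q(x)=c_q(y)$. Hence $|\max_qW_q-f|\le\eta$ on the band. The wiring has size $N+O(k^2)$ and does not depend on $t$.

**All bands.** For $a\in\{0,4E\}$, let $\tau_a(x)$ be the largest element of $a+8E\mathbb Z$ not exceeding $\bar f(x)$. Then $\tau_a-E\le f\le\tau_a+9E$. Apply Lemma 5(b) with index $\tau_a$, using the program above for $t=\tau_a-E$. We obtain $\langle\tau_a,\tilde f_a\rangle$, where
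$$|\tilde f_a-f|\le\eta,\qquad \tau_a-2E\le\tilde f_a\le\tau_a+10E .$$

Let $\chi_a$ be the continuous function with $\chi_a(0)=0$ that has slope $0$ on the intervals $[r-2E,r+2E]$, $r\in a+8E\mathbb Z$, and slope $1$ elsewhere. Suppose that $\tau_a(x)<\tau_a(x')$, and put $r=\tau_a(x)+8E$. Then
$$\chi_a(\tilde f_a(x))\le\chi_a(r+2E)=\chi_a(r-2E)\le\chi_a(\tilde f_a(x')).$$
So one gate computes $\chi_a(\tilde f_a)$ from $\langle\tau_a,\tilde f_a\rangle$.

The functions $\chi_0$ and $\chi_{4E}$ are $1$-Lipschitz, and their sum is the identity. Hence $\chi_0(\tilde f_0)+\chi_{4E}(\tilde f_{4E})$ is within $2\eta$ of $f$. ∎

### Proof of Theorem 9

The quantity $T_k$ is non-decreasing in $\kappa$. It is also non-decreasing in $n$, because $f$ extends to larger grids as $f(\min(x,n-1))+\sum_i(x_i-n+1)^+$, with the minimum taken coordinatewise.

For the partition into single points, the code $c$ is itself a choice of $\langle c,f\rangle$. Applying Lemma 6 a total of $k\lceil\log\kappa\rceil$ times gives
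$$T_k(\kappa,\kappa)\le C_k\log\kappa\cdot T_{k-1}(\kappa,\kappa).\tag{5}$$
We next prove that
$$T_k(B^2,\kappa)\le T_k(B,\kappa)+C_k\log\kappa\cdot T_{k-1}(B^2,\kappa^2).\tag{6}$$
Let $f\in\mathcal C_k(B^2,\kappa)$. Apply Lemma 7 once. We check the hypotheses of Lemma 8 with $\eta=0$, $E=(k+1)\kappa B$ and $D=11E$.

(i) Take $\bar f=BF(X)$. Then $0\le f-\bar f\le k\kappa B+B\le E$.

(ii) Since $B$ divides $D$, each interval of the partition defining $c_q$ is a union of at most $11(k+1)^2\kappa$ intervals of the partition defining $c$. So $C_k\log\kappa$ applications of Lemma 6 produce all the signals $\langle c_q,f\rangle$.

(iii) Fix $t$ and $i$, and let $x'$ denote the coordinates other than $x_i$. Extend $x_i\mapsto f(x)$ to a function $G_{x'}$ on $\mathbb R$ by linear interpolation, with slope $1$ outside the grid. Its slopes lie in $[1,\kappa]$. Let $\zeta(x')$ be the solution of $G_{x'}(\zeta)=t$.

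Increasing one coordinate of $x'$ by $1$ raises $G_{x'}$ at every point by an amount in $[1,\kappa]$. It therefore lowers $\zeta$ by an amount in $[1/\kappa,\kappa]$. It follows that
$$\nu=\lfloor-\kappa\zeta\rfloor\in\mathcal C_{k-1}(B^2,\kappa^2).$$
On $\{t\le f\le t+10E\}$ we have $\zeta\le x_i\le\zeta+10E$. Thus $y_i=10E-\nu/\kappa$ satisfies $x_i\le y_i\le x_i+D$ there, and $-y_i$ is an increasing function of $\nu$. So (iii) holds with $N\le k(T_{k-1}(B^2,\kappa^2)+1)$.

Lemma 8 now computes $f$ exactly, with a wiring independent of $f$. This proves (6).

Use (5), and then (6) for $B=\kappa,\kappa^2,\dots,\kappa^{2^{j-1}}$. This gives
$$T_k(\kappa^{2^j},\kappa)\le C_k(j+1)\log\kappa\cdot T_{k-1}(\kappa^{2^j},\kappa^2).$$
Since $\kappa^{2^j}\le(\kappa^2)^{2^j}$, the theorem follows by induction on $k$, starting from $T_1=1$. ∎

### Proof of Lemma 10

Each gate is evaluated at finitely many arguments, so we may take it to be continuous and non-decreasing on $\mathbb R$. Replace each gate by two neurons using Lemma 1(b), absorbing the affine maps into the weights and biases. This gives a constrained network $g$ within $\delta+\delta'$ of $f$ on $\Omega$.

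Let $x^+$ be the highest corner of a cell containing $x$. Then
$$g(x)\le g(x^+)\le f(x^+)+\delta+\delta'\le f(x)+\omega+\delta+\delta'.$$
The lowest corner gives the opposite inequality. ∎

### Proof of Theorem 11

Let $m=\lceil(k+2)/\varepsilon\rceil$. The function $z\mapsto\lfloor\kappa m f(z/m)\rfloor$ lies in $\mathcal C_k(m+1,\kappa)$. The least $j\ge0$ with $m+1\le\kappa^{2^j}$ satisfies
$$j+1\le C_k\log\Big(2+\frac{\log(1/\varepsilon)}{\log\kappa}\Big).$$
Apply Theorem 9, and rescale the inputs and the output. Then apply Lemma 10 with $\omega=k/m$ and $\delta=\delta'=1/m$. ∎

### Proof of Corollary 12

We may assume that $f(0)=0$, so that $0\le f\le\ell$. Put $\kappa=\lceil2k/\varepsilon\rceil$. The function $(1-1/\kappa)f+\ell/\kappa$ has slopes in $[1/\kappa,1]$ and is within $\varepsilon/2$ of $f$. Apply Theorem 11 to it with accuracy $\varepsilon/2$. ∎

### Proof of Theorem 13

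Choose $a_0>0$ below all the partial derivatives of $f$ on $Q$. Put
$$a_j=2^{-j}a_0,\qquad \delta_j=\delta_0^{(1+\alpha/2)^j},$$
where $0<\delta_0\le1/2$ will be chosen independently of $\varepsilon$. Let $\Omega$ be any uniform grid in $Q$. At stage $j$ we maintain signals $h_1,\dots,h_k$ with
$$|h_i-(f-a_jx_i)|\le\delta_j\quad\text{on }\Omega .$$
The functions $f-a_0x_i$ are monotone, so Lemma 2 supplies stage $0$ with a number of gates independent of $\Omega$.

To pass to stage $j+1$, fix $l$ and put $g=f-a_{j+1}x_l$. We apply Lemma 8 to $g$ with $E=\delta_j$ and $D=12\delta_j/a_{j+1}$.

(i) The signal $h_l+a_{j+1}x_l$ is within $\delta_j$ of $g$.

(ii) On each cell of $c_q$ that meets $\Omega$, let $g_q$ be the affine Taylor polynomial of $g$ at a point of $\Omega$ in that cell. Its slopes are non-negative, so Lemma 5(b) gives $\langle c_q,g_q\rangle$ with $O(k)$ gates. The Taylor error is at most $\eta_j=K(\delta_j/a_j)^{1+\alpha}$, where $K$ depends only on $k$ and the Hölder constant of $\nabla f$.

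(iii) The signal $(h_l+h_i)/2$ is within $\delta_j$ of $g-a_{j+1}x_i$. On $\{t\le g\le t+10\delta_j\}$, the function
$$y_i=\frac{t+11\delta_j-(h_l+h_i)/2}{a_{j+1}}$$
therefore lies in $[x_i,x_i+D]$. Computing $-y_i$ takes one gate.

Since $\delta_j\le\delta_0^{1+j\alpha/2}$, we can choose $\delta_0$ so that $2K\delta_j^{\alpha/2}\le a_j^{1+\alpha}$ for all $j$. Then $2\eta_j\le\delta_{j+1}\le\delta_j$. So Lemma 8 applies and computes $g$ within $\delta_{j+1}$, using $O(k^2)$ gates. Doing this for every $l$ completes the stage with $O(k^3)$ gates.

After $j=O(\alpha^{-1}\log\log(1/\varepsilon))$ stages, the signal $h_1+a_jx_1$ is within $\varepsilon/3$ of $f$ on $\Omega$. The size does not depend on $\Omega$. Choose the grid so that $f$ oscillates by at most $\varepsilon/3$ on each cell, and apply Lemma 10 with $\delta'=\varepsilon/3$. ∎
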